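# STABILIZING THE SQUARE ERROR OF CURVE ESTIMATORS, AND A ZERO–ONE LAW FOR MINIMAX ACCURACY

Claude

*Autonomous unpublished manuscript*

## SUMMARY

For kernel and related estimators, the Integrated Square Error (ISE) and the Average Square Error (ASE) are known to be asymptotically equivalent to the Mean Integrated Square Error (MISE). Here the form of the estimator is left free. The setting covers bounded density, regression and hazard functions, under a domination condition and, in regression, an exponential moment condition.

It is shown that any estimator can be replaced, at a cost of $o(n)$ observations, by one whose ISE and leave-one-out ASE are almost surely equivalent to its MISE. That MISE is asymptotically no larger than even an extremely low quantile of the original ISE. This holds at every distribution for which these errors are at least $n^{\delta-1}$, for a fixed $\delta>0$.

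The same method gives a zero–one law. If the minimax MISE is of larger order than $n^{-1}\log n$ and varies regularly with $n$, it is the exact threshold between accuracy that can be guaranteed with probability tending to one and accuracy that can be guaranteed only with probability tending to zero. For a convex class of densities, uniformly bounded above and away from zero, this law holds if and only if the class is infinite dimensional.

## 1. Introduction

Let $X,X_1,X_2,\dots$ be independent with distribution $P$, and let $g=g_P$ be a curve determined by $P$. Three cases will be kept in view.

**D – density estimation:** $g$ is the density $f$ of $X$.

**R – regression estimation:** $X=(Z,Y)$ and $g(z)=E[Y\mid Z=z]$.

**H – hazard function estimation:** $g=f/(1-F)$, where $F$ is the distribution function.

Given a weight measure $\nu$, the accuracy of an estimator $\hat g$ may be measured by

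$$\mathrm{ISE}=\|\hat g-g\|^2=\int(\hat g-g)^2d\nu,\qquad \mathrm{MISE}=E(\mathrm{ISE}).$$

Wegman (1972) replaced the integral by an average over the sample. An unrestricted estimator can be altered at the data points with no effect on its ISE, so this paper uses the leave-one-out form of that average (compare Stone (1976)):

$$\mathrm{ASE}=n^{-1}\sum_{i=1}^n[\hat g_{(i)}(Z_i)-g(Z_i)]^2\,\tilde w(X_i).$$

Here $\hat g_{(i)}$ is computed without $X_i$, the weight $\tilde w$ converts $P$ into $\nu$, and $Z_i=X_i$ in cases D and H.

Steele (1978) objected that the random measures of accuracy need not agree. Hall (1982), and in greater generality Marron and Härdle (1986), answered that

$$\mathrm{ISE}/\mathrm{MISE}\to1,\qquad \mathrm{ASE}/\mathrm{MISE}\to1\tag{1.1}$$

for the usual linear estimators, with Wegman's form of ASE. Marron and Härdle also treated ratios of linear estimators, using a linearized MISE. Their convergence is almost sure and uniform in the smoothing parameter. Their assumptions make MISE at least of order $n^{\delta-1}$ for some $\delta>0$.

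Later results of this kind also depend on how the estimator is defined. Chatterjee (2014), van de Geer and Wainwright (2017) and Saumard (2017) treat minimum contrast estimators under convexity or curvature conditions. Barbier (2019) treats Bayes estimators in perturbed models whose free energy concentrates.

The underlying question is whether the choice among these measures affects what can be achieved. Could some estimator outside these classes gain by violating (1.1)? Could it at least beat the best possible MISE with appreciable probability?

For Sobolev ellipsoids in white noise, where the optimal estimator is explicit, Tsybakov (1997) showed that the sharp constant persists under general functions of the ISE. For other classes, the probability of attaining a given accuracy has been studied by DeVore, Kerkyacharian, Picard and Temlyakov (2006), Venkataramanan and Johnson (2018) and Ma, Verchand and Samworth (2024); see also Esposito (2026). In curve estimation those bounds locate the critical accuracy up to constant factors. The standard ways of raising the confidence of an estimator (Schapire (1990), Hsu and Sabato (2016), Mehta (2017)) run it on independent samples, and so multiply the sample size.

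Under the assumptions of Section 2, two answers are given here, both with constant one. First, above the level $n^{\delta-1}$, requiring (1.1) costs only $o(n)$ observations: every estimator is matched, at all $P$ simultaneously, by one that satisfies it. Second, under the growth and regularity conditions of Section 4, no estimator beats the minimax MISE by a fixed factor with a probability bounded away from zero over the class. Neither the minimax constant nor an optimal estimator needs to be known. The constructions establish existence and are not meant to be computationally practical.

Section 2 gives the assumptions and the basic construction. Section 3 contains the theorems on arbitrary estimators, and Section 4 those on the minimax risk. Section 5 gives examples. The proofs are in Sections 6–8.

## 2. Reweighted Resampling Estimators

Let $\mathcal P$ be a class of distributions on a measurable space $\mathcal X$. The measure $\nu=\nu_P$ may depend on $P$. Assume there are known constants $B,M,\kappa\ge1$ and a known probability measure $\mu$ so that, for all $P\in\mathcal P$,

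$$|g|\le B,\qquad \int d\nu\le B,\tag{2.1}$$

$$P\le M\mu.\tag{2.2}$$

Assume also that there is a known contrast $\ell(a,x)$, defined for curves with $|a|\le B$, such that

$$E\exp\big\{t\,[\ell(a,X)-\ell(g,X)-\|a-g\|^2]\big\}\le\exp\{\kappa t^2\|a-g\|^2\},\qquad |t|\le1/\kappa.\tag{2.3}$$

For statements about ASE, assume that $Z$ is a function of $X$ and that

$$0\le\tilde w\le B,\qquad E[h(Z)\tilde w(X)]=\int h\,d\nu\quad\text{for bounded }h.\tag{2.4}$$

No smoothness is assumed. Estimators, and their contrasts, are taken to be jointly measurable in all arguments. Estimators may be randomized. Truncation at $\pm B$ never increases ISE, so a given estimator will always be truncated first.

Let $\hat g$ be an estimator based on $n$ observations. Fix an integer $1\le k\le n/2$ and put $\epsilon=k/n$. The *reweighted resampling estimator* $\tilde g$ uses $n+2k$ observations and is formed in three steps.

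**Pairing.** Let $I\subset\{1,\dots,n\}$ contain each index independently with probability $\epsilon/2$, conditioned on $\#I\le k$. For $i\in I$, let $X_i'$ be the next unused one of $X_{n+1},\dots,X_{n+k}$. For $i\notin I$, let $X_i'=X_i$.

**Resampling.** Given these pairs, let $\xi_1,\dots,\xi_n$ be independent, with $\xi_i$ distributed as

$$(1+n^{-1})^{-1}\big[\tfrac12\delta_{X_i}+\tfrac12\delta_{X_i'}+n^{-1}\mu\big].\tag{2.5}$$

Let $\Pi$ be the conditional distribution of the curve $\hat g(\xi_1,\dots,\xi_n)$.

**Reweighting.** With $t=\epsilon/\kappa$, form the weighted mean

$$g_\Pi=\frac{\int a\,\exp\{-t\sum_{j=1}^k\ell(a,X_{n+k+j})\}\,d\Pi(a)}{\int\exp\{-t\sum_{j=1}^k\ell(a,X_{n+k+j})\}\,d\Pi(a)}.\tag{2.6}$$

The denominator is almost surely finite by (2.3). Define $\tilde g$ to be the expectation of $g_\Pi$ over $I$. It is not randomized, it does not depend on $P$, and $|\tilde g|\le B$.

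Averaging over resamples is due to Breiman (1996). For weights of the form (2.6), see Catoni (2004) and Zhang (2006).

## 3. Approximation Theorems for Arbitrary Estimators

The first theorem bounds the upper tail of the new error by the lower tail of the old one.

**Theorem 1:** *Assume (2.1)–(2.3), and let*

$$\beta=\frac{\epsilon^3n}{64\,\kappa\log(enM)}.$$

*Then for every estimator $\hat g$ and every $P\in\mathcal P$,*

$$E\,e^{(1-\epsilon)\beta\,\mathrm{ISE}(\tilde g)}\;\cdot\;E\,e^{-(1+\epsilon)\beta\,\mathrm{ISE}(\hat g)}\le3.\tag{3.1}$$

In particular, if $P[\mathrm{ISE}(\hat g)\le\rho]\ge e^{-s}$, then the Markov Inequality gives

$$P\big[\mathrm{ISE}(\tilde g)>(1+4\epsilon)\rho+4s/\beta\big]\le3e^{-s}.\tag{3.2}$$

Thus an accuracy which $\hat g$ attains very rarely is nearly attained by $\tilde g$ almost always. The logarithm in $\beta$ cannot be removed (Section 5).

Since $\tilde g$ may have a long lower tail of its own, Theorem 1 does not yet give (1.1). That is obtained by iterating the construction and averaging the iterates.

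**Theorem 2:** *Assume (2.1)–(2.3). Let $0<\delta<1$, $\gamma=\delta/25$ and $\tau=n^{\delta-1}$, and let $n$ exceed a constant depending only on $\delta,B,M,\kappa$. For every estimator $\hat g$ based on $\lfloor n-n^{1-\gamma}\rfloor$ observations there is a nonrandomized estimator $g^*$, based on $n-1$ observations, such that the following hold for every $P\in\mathcal P$.*

*(a) If $\rho=\mathrm{MISE}(\hat g)$, or if $\rho$ is any number with $P[\mathrm{ISE}(\hat g)\le\rho]\ge\exp(-n^\gamma)$, then*

$$\mathrm{MISE}(g^*)\le\rho+n^{-\gamma}(\rho+\tau).$$

*(b) With probability at least $1-\exp(-n^\gamma)$,*

$$|\mathrm{ISE}(g^*)-\mathrm{MISE}(g^*)|\le n^{-\gamma}\,[\mathrm{MISE}(g^*)+\tau].$$

*(c) If (2.4) also holds, then (b) is true with $\mathrm{ASE}(g^*)$ in place of $\mathrm{ISE}(g^*)$.*

In (c), $g^*_{(i)}$ is $g^*$ applied to the $n-1$ observations other than $X_i$, in their original order. The Borel–Cantelli Lemma now gives the conclusion of Marron and Härdle's theorems, starting from any family of estimators.

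**Corollary:** *Assume (2.1)–(2.4). Apply Theorem 2 to each of the estimators $\hat g_\lambda$, $\lambda\in\Lambda_n$, where $\#\Lambda_n\le\exp(n^\gamma/2)$. Then for every $P\in\mathcal P$,*

$$\lim_{n\to\infty}\ \sup_\lambda\ \frac{|\mathrm{ISE}(g^*_\lambda)-\mathrm{MISE}(g^*_\lambda)|+|\mathrm{ASE}(g^*_\lambda)-\mathrm{MISE}(g^*_\lambda)|}{\mathrm{MISE}(g^*_\lambda)}=0\quad a.s.,$$

*where the supremum is over those $\lambda\in\Lambda_n$ with $\mathrm{MISE}(g^*_\lambda)\ge n^{\delta-1}$.*

**Remark:** The original estimator need not have any moments, since $\rho$ may be the median of its ISE. This covers kernel regression with signed kernels, for which MISE can be infinite.

## 4. Approximation Theorems for the Minimax Risk

For a nonempty class $\mathcal F\subset\mathcal P$ and $x\ge0$, define

$$R_n=\inf_{\hat g}\sup_{P\in\mathcal F}\mathrm{MISE}(\hat g),\qquad A_n(x)=\sup_{\hat g}\inf_{P\in\mathcal F}P[\mathrm{ISE}(\hat g)\le xR_n],$$

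where $\hat g$ ranges over all estimators based on $n$ observations. Thus $A_n(x)$ is the greatest confidence with which the accuracy $xR_n$ can be guaranteed. Say that the *zero–one law* holds if

$$A_n(x)\to0\ \text{ for all }x<1,\qquad A_n(x)\to1\ \text{ for all }x>1.\tag{4.1}$$

In the language of information theory, the first half is a strong converse. The regularity condition to be used is

$$R_m/R_n\to1\quad\text{whenever } n\to\infty \text{ and } m/n\to1.\tag{4.2}$$

**Theorem 3:** *Assume (2.1)–(2.3).*

*(a) If $nR_n/\log n\to\infty$ and (4.2) holds, then the zero–one law holds. Moreover, for each $x\ne1$ there is a $c>0$ so that, for large $n$,*

$$|A_n(x)-1_{\{x>1\}}|\le\exp(-c\,nR_n/\log n).$$

*(b) Suppose $\mathcal F$ is convex, and that on $\mathcal F$ the measure $\nu$ is fixed and $g_P$ is affine in $P$. Then (4.2) follows from $nR_n\to\infty$.*

*(c) For any $\mathcal F$ with $R_n\ge n^{-1}(\log n)^5$ for large $n$, (4.1) holds along a set of integers of density one.*

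Applying Theorem 2 to a nearly minimax estimator gives the following.

**Corollary:** *Assume (2.1)–(2.4) and (4.2), and let $R_n\ge n^{\delta-1}$ for some $\delta\in(0,1)$ and all large $n$. Then there are estimators with $\sup_{\mathcal F}\mathrm{MISE}/R_n\to1$ for which, at every $P\in\mathcal F$,*

$$|\mathrm{ISE}-\mathrm{MISE}|+|\mathrm{ASE}-\mathrm{MISE}|=o(R_n)\quad a.s.$$

For densities bounded away from zero, the logarithm disappears and the law can be characterized completely.

**Theorem 4:** *Let $\nu=\mu$ and $g=dP/d\mu$. Let $\mathcal F$ be a convex class, with more than one member, of densities satisfying $M^{-1}\le g\le M$.*

*(a) If $\mathcal F$ is infinite dimensional, then $nR_n\to\infty$ and the zero–one law holds. For each $x<1$ there is a $c>0$ with $A_n(x)\le\exp(-c\,nR_n)$ for large $n$.*

*(b) If $\mathcal F$ is finite dimensional, then $\liminf A_n(x)>0$ for every $x>0$, so the law fails.*

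## 5. Examples

Let $w\ge0$ be a bounded weight function, integrable in cases D and H. Regard the curves as defined on $\{w>0\}$, and suppose they are uniformly bounded there. Write $\Delta=\ell(a,X)-\ell(g,X)$. By expanding the exponential, (2.3) follows from

$$E\Delta=\|a-g\|^2,\qquad E|\Delta|^j\le j!\,C^j\|a-g\|^2\quad(j\ge2).\tag{5.1}$$

**D – density estimation:** Take $d\nu=w\,dx$ and $\ell(a,x)=\int a^2w-2a(x)w(x)$. Then $\Delta$ is bounded and $E\Delta^2\le C\|a-g\|^2$, which gives (5.1). Condition (2.2) says that the densities have an integrable envelope, and (2.4) says that $\tilde w=w/f$ is bounded.

Theorem 3(a),(b) applies to every convex class of uniformly bounded densities on a cube whose minimax rate is slower than $n^{-1}\log n$. This includes the usual Hölder, Sobolev and Besov balls, and the monotone or convex densities with a fixed bound.

**R – regression estimation:** Take $d\nu=w\,dP_Z$, $\tilde w=w$ and $\ell(a,x)=(y-a(z))^2w(z)$. Since

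$$|\Delta|\le C\,|a-g|(Z)\,w(Z)\,(1+|Y|),$$

(5.1) holds when $E[e^{|Y|/C}\mid Z]\le C$. Condition (2.2) holds, for example, when the design densities are uniformly bounded on a cube and the responses are binary or have standard normal errors. The design density may be unknown and may vanish. Theorem 3(b) requires a fixed design and a convex class of distributions, such as binary responses with a convex class of curves.

**H – hazard function estimation:** Take $d\nu=(1-F)w\,dx$ and

$$\ell(a,x)=\int_{-\infty}^xa^2w-2a(x)w(x).$$

Again $\Delta$ is bounded. The Schwarz Inequality and $f=g(1-F)$ give $E\Delta^2\le C\|a-g\|^2$. Condition (2.2) is as in case D, and (2.4) says that $\tilde w=w/g$ is bounded.

**The logarithm in Theorem 1 is necessary.** Let $n\ge16$ and $\sigma^2=(\log n)/(4n)$. Let $r_1,\dots,r_n$ be Rademacher functions on $(\frac12,1]$. Define a density $g_j\le4$ on $[0,1]$ as follows. It equals $2$ on the $j$th of $n$ equal subintervals of $[0,\frac12]$, vanishes on the others, and equals $2(1-n^{-1})(1+\sigma r_j)$ on $(\frac12,1]$. Take $\nu=\mu$ to be Lebesgue measure.

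An observation in $[0,\frac12]$ reveals $j$. So there is an estimator $\hat g$ with $P_j[\mathrm{ISE}=0]\ge\frac12$ for every $j$.

Now take any estimator based on $m\le2n$ observations. Since $\|g_j-g_{j'}\|\ge\sigma$, the events $E_j$ that it lies at distance less than $\sigma/2$ from $g_j$ are disjoint. With probability at least $1/16$, no observation falls in $[0,\frac12]$. Given this event, the likelihood ratio with respect to the uniform distribution on $(\frac12,1]^m$ has second moment $(1+\sigma^2)^m\le n^{1/2}$. By the Schwarz Inequality, the conditional probabilities $P_j(E_j)$ average at most $n^{-1/4}\le\frac12$.

Hence $P_j[\mathrm{ISE}\ge\sigma^2/4]\ge1/32$ for some $j$. Whatever $\tilde g$ is used, (3.1) can therefore hold for all $j$ only if $\beta\le Cn/\log n$.

## 6. Proofs of Theorems 1 and 2

The main tool is a reverse hypercontractive inequality. Such inequalities go back to Borell (1982) and Mossel, Oleszkiewicz and Sen (2013). Liu, van Handel and Verdú (2020) used them to prove strong converses in coding, in place of the blowing-up lemma of Ahlswede, Gács and Körner (1976). The known inequality for general product measures integrates a fixed fraction of the coordinates against $P$, which a statistician cannot do. In the following version that fraction can be of order $1/n$, and most of the work is done by a choice between two real observations.

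**Lemma 1:** *Let $0<\alpha,\epsilon'\le1$ and $p=\epsilon'/[32\log(e/\alpha)]$. Let $(X_i,X_i')$, $i\le n$, be independent pairs, where $X_i\sim P$, and $X_i'$ is an independent copy of $X_i$ with probability $\epsilon'$ and equals $X_i$ otherwise. For a positive measurable $\psi$ on $\mathcal X^n$, bounded away from $0$ and $\infty$, put*

$$T\psi=\int\psi\;d\bigotimes_{i=1}^n\big(\tfrac12\delta_{X_i}+\tfrac12\delta_{X_i'}+\alpha P\big).$$

*Then $E\,\psi(X_1,\dots,X_n)^p\cdot E\,(T\psi)^{-p}\le e^{2\alpha pn}$.*

This is proved in Section 8. The next lemma is a form of the usual bound for exponential weights.

**Lemma 2:** *Let $\Pi$ be a random distribution on curves bounded by $B$, independent of the $k$ observations used in (2.6). Put $W=\int e^{-(1+\epsilon)tk\|a-g\|^2}d\Pi(a)$. Then for $0<p\le\frac12$,*

$$E\exp\{p(1-\epsilon)tk\,\mathrm{ISE}(g_\Pi)\}\le E\,W^{-p}.$$

**Proof.** Write $L(a)=tk\|a-g\|^2$ and $D(a)=t\sum_j[\ell(a,X_{n+k+j})-\ell(g,X_{n+k+j})]$. By (2.3),

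$$Ee^{-D(a)}\le e^{-(1-\epsilon)L(a)},\qquad Ee^{D(a)}\le e^{(1+\epsilon)L(a)}.$$

So, given $\Pi$, each of

$$V_1=\int e^{(1-\epsilon)L-D}d\Pi,\qquad V_2=W^{-1}\int e^{D-2(1+\epsilon)L}d\Pi$$

has mean at most one. The weights in (2.6) are proportional to $e^{-D}$. The Jensen and Schwarz Inequalities give, respectively,

$$e^{(1-\epsilon)L(g_\Pi)}\le V_1\Big/\!\int e^{-D}d\Pi,\qquad W\le V_2\int e^{-D}d\Pi.$$

Hence $e^{(1-\epsilon)L(g_\Pi)}\le V_1V_2/W$. Raise this to the power $p$, and note that

$$E[(V_1V_2)^p\mid\Pi]\le\big(E[\sqrt{V_1V_2}\mid\Pi]\big)^{2p}\le1.\qquad\square$$

**Proof of Theorem 1.** Apply Lemma 1 with $\epsilon'=\epsilon/2$ and $\alpha=1/(nM)$, so that $ptk=\beta$. Let $\psi(x_1,\dots,x_n)$ be the mean of

$$\exp\{-(1+\epsilon)tk\,\|\hat g(x_1,\dots,x_n)-g\|^2\}$$

over any randomization in $\hat g$. Since $p<1$, the Jensen Inequality gives

$$E\psi^p\ge Ee^{-(1+\epsilon)\beta\,\mathrm{ISE}(\hat g)}.$$

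By (2.2), $\alpha P\le n^{-1}\mu$, so (2.5) gives $W\ge e^{-1}T\psi$. The pairs of Section 2 are those of Lemma 1 conditioned on $\#I\le k$, an event of probability at least $\frac12$. Therefore

$$EW^{-p}\le 2e^{p}e^{2\alpha pn}/E\psi^p\le3/E\psi^p.$$

Lemma 2 now gives (3.1) for $g_\Pi$. By convexity, averaging over $I$ preserves it. $\square$

**Proof of Theorem 2.** Throughout, $n$ is large, and constants and $o(\cdot)$ terms depend only on $\delta,B,M,\kappa$. Set

$$s=n^{2\gamma},\quad\eta=n^{-3\gamma},\quad J=\lceil\eta^{-1}\log n\rceil,\quad k=\lfloor n^{1-5\gamma}\rfloor,\quad\zeta=8k/n,$$

and $n_l=\lfloor n-n^{1-\gamma}\rfloor+3kl$. Then

$$n/2\le n_0\le n_J\le n-1,\qquad(1-\eta)^J\le n^{-1},\qquad\zeta\le\eta,\qquad J\zeta=o(n^{-\gamma}).$$

*Construction.* Start with $h_0=\hat g$ and $a_0=0$. For $l=1,\dots,J$, define four estimators in turn:

1. $\tilde g_l$ is the reweighted resampling estimator formed from $h_{l-1}$. It is a function of $n_{l-1}+2k=n_l-k$ observations.
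2. $\bar g_l$ is the average of $\tilde g_l(X_S)$ over all subsets $S\subset\{1,\dots,n_l\}$ of size $n_l-k$, each taken in increasing order.
3. $a_l=(1-\eta)a_{l-1}+\eta\bar g_l$.
4. $h_l$ is the truncation at $\pm B$ of $\bar g_l+\chi(a_{l-1}-\bar g_l)$, where $\chi$ is independent and uniform on $\{0,\pm\sqrt\eta\}$.

Put $g^*=a_J$. The purpose of $h_l$ is to force the error of $\bar g_l$ to be nearly orthogonal to $a_{l-1}-\bar g_l$, except at steps where the next iterate is markedly better.

*Bounds at each step.* Fix $P$, and write

$$e_l=\bar g_l-g,\qquad d_l=a_l-g,\qquad v_l=d_{l-1}-e_l.$$

Let $\rho_l$ be the smallest number with $P[\mathrm{ISE}(h_l)\le\rho_l]\ge e^{-s}$, and let

$$u_l=\rho_{l-1}+\zeta(\rho_{l-1}+\tau).$$

These numbers are not random. In each application of Theorem 1, $4\epsilon\le\zeta$ and $4s/\beta\le Cn^{17\gamma-1}\log n\le\zeta\tau$. By convexity, (3.1) holds for $\bar g_l$ as well as for $\tilde g_l$. So (3.2) gives

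$$P[\mathrm{ISE}(\tilde g_l)>u_l]\le3e^{-s},\qquad P[\|e_l\|^2>u_l]\le3e^{-s}.\tag{6.1}$$

Also $P[\mathrm{ISE}(h_l)<\rho_l]\le e^{-s}$, and truncation does not increase ISE. Hence, on an event $G$ of probability at least $1-6Je^{-s}$,

$$\rho_l\le\|e_l\|^2\le u_l,\qquad\|e_l\pm\sqrt\eta\,v_l\|^2\ge\rho_l,\qquad l=1,\dots,J.\tag{6.2}$$

On $G$ it follows that

$$2|\langle e_l,v_l\rangle|\le\eta^{-1/2}(u_l-\rho_l)+\eta^{1/2}\|v_l\|^2.\tag{6.3}$$

Since $G$ is not empty, $\rho_l\le u_l$, and so

$$u_l+\tau\le(1+\zeta)^J(\rho_0+\tau).\tag{6.4}$$

*The distance ISE.* Define

$$\theta=1-(1-\eta)^2,\qquad\omega_l=\theta(1-\theta)^{J-l},\qquad m=\sum_{l=1}^J\omega_lu_l,\qquad\bar m=m+\tau.$$

Note that $\eta\le\theta\le2\eta$ and $\sum\omega_l\le1$. From $d_l=(1-\eta)d_{l-1}+\eta e_l$,

$$\|d_l\|^2=(1-\theta)\|d_{l-1}\|^2+\theta\|e_l\|^2+2\eta(1-\eta)\langle e_l,v_l\rangle.$$

Iterate this identity, and use $2\eta(1-\eta)\le\theta$, (6.2) and (6.3). On $G$ this gives

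$$|\mathrm{ISE}(g^*)-m|\le Cn^{-2}+2\eta^{-1/2}\Sigma_1+\eta^{1/2}\Sigma_2,\tag{6.5}$$

where $\Sigma_1=\sum\omega_l(u_l-\rho_l)$ and $\Sigma_2=\sum\omega_l\|v_l\|^2$.

*Term $\Sigma_1$:* For $l<J$, we have $\rho_l\ge(1-\zeta)u_{l+1}-\zeta\tau$ and $\omega_l=(1-\theta)\omega_{l+1}$. Thus

$$\sum\omega_l\rho_l\ge(1-\zeta)(1-\theta)(m-\omega_1u_1)-\zeta\tau.$$

Since $\omega_1u_1\le C\eta n^{-2}$, it follows that $\Sigma_1\le C\eta\,\bar m$.

*Term $\Sigma_2$:* Expand $d_{l-1}=(1-\eta)^{l-1}d_0+\sum_{j<l}\eta(1-\eta)^{l-1-j}e_j$. Since $\sqrt{\omega_l}=\sqrt\theta\,(1-\eta)^{J-l}$, on $G$,

$$\sqrt{\omega_l}\,\|d_{l-1}\|\le C\Big(n^{-1}+\eta\sum_{j<l}\sqrt{\omega_j}\,\|e_j\|\Big)\le C\big(n^{-1}+\eta\sqrt{Jm}\big).$$

Hence $\Sigma_2\le2m+C(Jn^{-2}+\eta^2J^2m)\le C\bar m\log^2n$.

Substitution in (6.5) shows that, on $G$,

$$|\mathrm{ISE}(g^*)-m|\le C\eta^{1/2}\,\bar m\log^2n=o(n^{-\gamma})\,\bar m.\tag{6.6}$$

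Because ISE is bounded, also $|\mathrm{MISE}(g^*)-m|=o(n^{-\gamma})\bar m$. This proves (b).

By (6.4), $m\le\rho_0+o(n^{-\gamma})(\rho_0+\tau)$. If $P[\mathrm{ISE}(\hat g)\le\rho]\ge\exp(-n^\gamma)$, then $\rho_0\le\rho$. Also $\mathrm{MISE}(\hat g)\ge(1-e^{-s})\rho_0$. This proves (a).

*The distance ASE.* Let $\bar L=n^{-1}\sum_i\|g^*_{(i)}-g\|^2$. Each summand is distributed as $\mathrm{ISE}(g^*)$, so $\bar L$ satisfies (6.6) outside an event of probability $6nJe^{-s}$. It remains to bound $\mathrm{ASE}-\bar L$. As in Hoeffding (1963), this will be written as an average of sums of independent terms.

With $\pi_l=\eta(1-\eta)^{J-l}$, we have $g^*-g=\sum\pi_le_l+O(n^{-1})$ uniformly. Let $\mathcal S_l$ be the collection of subsets of $\{1,\dots,n_l+1\}$ of size $n_l-k$. When $X_i$ is deleted, $\bar g_l$ becomes the average of $\tilde g_l(X_S)$ over those $S\in\mathcal S_l$ which omit $\min(i,n_l+1)$. These sets form a fraction $(k+1)/(n_l+1)$ of $\mathcal S_l$, and none contains $i$. So $e_l$ becomes

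$$\operatorname*{ave}_{S\in\mathcal S_l}\ c_{iS}\,[\tilde g_l(X_S)-g],$$

with constants $0\le c_{iS}\le n/k$ that vanish for $i\in S$. By (2.4),

$$\mathrm{ASE}-\bar L=\sum_{l,l'}\pi_l\pi_{l'}\operatorname*{ave}_{S\in\mathcal S_l,\;S'\in\mathcal S_{l'}}U_{SS'}+O(n^{-1}),$$

where

$$U_{SS'}=n^{-1}\sum_{i\notin S\cup S'}c_{iS}c_{iS'}\Big[\varphi(X_i)-\int\varphi\,dP\Big],$$

$$\varphi(x)=[\tilde g_l(X_S)-g](z)\;[\tilde g_{l'}(X_{S'})-g](z)\;\tilde w(x).$$

The function $\varphi$ is bounded and depends only on $X_{S\cup S'}$. By (6.1), $\int\varphi^2dP\le Cu_{l\vee l'}$ except with probability $3e^{-s}$. Apply the Bernstein Inequality given $X_{S\cup S'}$. It shows that, except with probability $5e^{-s}$,

$$|U_{SS'}|\le b_{ll'}:=C(n/k)^2\big(\sqrt{s\,u_{l\vee l'}/n}+s/n\big).$$

Since always $|U_{SS'}|\le C(n/k)^2\le Cn$, we get $E(|U_{SS'}|-b_{ll'})_+\le Cne^{-s}$. Next, $\sum\pi_l\le1$ and

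$$\sum_{l,l'}\pi_l\pi_{l'}u_{l\vee l'}\le2\sum_l\eta(1-\eta)^{2(J-l)}u_l\le2m.$$

Average these bounds and apply the Markov Inequality at level $n^{-1}$. Except with probability $Cn^2e^{-s}$,

$$|\mathrm{ASE}-\bar L|\le C(n/k)^2\big(\sqrt{s\bar m/n}+s/n\big)\le Cn^{-3\gamma/2}\,\bar m.$$

The last step uses $(n/k)^2\le Cn^{10\gamma}$ and $s/(n\bar m)\le n^{-23\gamma}$. This proves (c). $\square$

## 7. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** By the Jensen Inequality, the first factor in (3.1) has supremum over $\mathcal F$ at least $\exp\{(1-\epsilon)\beta R_{n+2k}\}$. The second factor is at least $P[\mathrm{ISE}(\hat g)\le xR_n]\exp\{-(1+\epsilon)\beta xR_n\}$. Since $\hat g$ is arbitrary,

$$A_n(x)\le3\exp\{-\beta[(1-\epsilon)R_{n+2k}-(1+\epsilon)xR_n]\}.\tag{7.1}$$

The second factor is also at least $\exp\{-(1+\epsilon)\beta\,\mathrm{MISE}(\hat g)\}$. Let $\hat g$ approach the minimax risk, and apply the Markov Inequality to $\tilde g$. This gives

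$$1-A_{n+2k}(x)\le3\exp\{-\beta[(1-\epsilon)xR_{n+2k}-(1+\epsilon)R_n]\}.\tag{7.2}$$

*(a)* Fix $x\neq1$ and let $k/n$ tend to a small positive constant. By (4.2), if that constant is small enough, the bracket in (7.1) for $x<1$, or in (7.2) for $x>1$, is eventually at least $cR_n$. Also $\beta\ge cn/\log n$, and (a) follows.

*(b)* It will be shown that, for $m\le n$ and $0<y<1$,

$$R_m\le\Big[\frac n{(1-y)m}\Big]^2R_n+\frac{C}{y^2m}.\tag{7.3}$$

Since $R_n$ is nonincreasing and $nR_n\to\infty$, this implies (4.2).

Fix $P_0\in\mathcal F$ and put $b=(1-y)m/n$. Simulate $n$ observations from $bP+(1-b)P_0\in\mathcal F$ by taking, for each of them, a new observation from $P$ with probability $b$ and a draw from $P_0$ otherwise. By the Chebyshev Inequality, more than $m$ observations from $P$ are needed with probability at most $1/(y^2m)$. In that case report the curve $0$. Otherwise apply a nearly minimax $\hat g$ to the simulated sample and report $[\hat g-(1-b)g_{P_0}]/b$. The ISE of this report is $b^{-2}$ times that of $\hat g$ for the mixture, which gives (7.3).

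*(c)* Let $N$ be a large power of two and $k=\lfloor N(\log N)^{-5/4}\rfloor$. By telescoping,

$$\sum_{n=N}^{2N-1}\log\frac{R_{n-2k}}{R_{n+2k}}\le4k\log\frac{R_{N-2k}}{R_{2N+2k}}\le CN(\log N)^{-1/4}.$$

So all but $O(N(\log N)^{-1/8})$ of the summands are at most $(\log N)^{-1/8}$. The remaining $n$, over all $N$, form a set of density one. Along it, $R_{n\pm2k}/R_n\to1$, $\epsilon\to0$ and $\beta R_n\ge c(\log N)^{1/4}$. Now apply (7.1) at $n$ and (7.2) at $n-2k$. $\square$

**Proof of Theorem 4.** Conditions (2.1)–(2.3) hold as in case D, with $\ell(a,x)=\int a^2d\mu-2a(x)$.

*Size of $R_n$.* Suppose $\mathcal F$ has affine dimension at least $d$. Then it contains a $d$-dimensional simplex. So for large $n$ it contains all the points

$$g_0+(8Mn)^{-1/2}\sum_{j=1}^d\pm\phi_j,$$

for some $g_0$ and orthonormal $\phi_j$. The $n$-sample distributions of adjacent points have Kullback–Leibler divergence at most $\frac12$, and hence total variation distance at most $\frac12$. Each sign is therefore misjudged with average probability at least $\frac14$. This is Assouad's argument, and it gives

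$$\liminf nR_n\ge d/(32M).\tag{7.4}$$

*(b)* Let the linear span of $\mathcal F$ have dimension $d'$. The orthogonal series estimator on this span has $\mathrm{MISE}\le Md'/n$. So it is within $r=(2Md'/n)^{1/2}$ of $g$ with probability at least $\frac12$. By (7.4) with $d=1$, eventually $xR_n\ge r'^2$, where $r'=(x/(64Mn))^{1/2}$. Add to the estimator an independent vector, uniform on the ball of radius $r+r'$ in the span. This shows that

$$A_n(x)\ge\tfrac12\,[r'/(r+r')]^{d'},$$

and the right side does not depend on $n$.

*(a)* By (7.4), $nR_n\to\infty$, so (4.2) holds by Theorem 3(b). The logarithm will be removed by resampling from a pilot estimate.

The following result of Mossel, Oleszkiewicz and Sen (2013, Corollary 1.11, with tensorization) is used. For positive $\psi$ on $\mathcal X^n$, let

$$T_\alpha\psi=\int\psi\;d\bigotimes_{i=1}^n[(1-\alpha)\delta_{X_i}+\alpha P].$$

Then $\|T_\alpha\psi\|_{p'}\ge\|\psi\|_p$ under $P^n$ whenever $p'<p<1$ and $1-\alpha\le(1-p)/(1-p')$. With $0<\alpha<1$, $p=\alpha/2$ and $p'=-p$, this reads

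$$E\psi^p\cdot E(T_\alpha\psi)^{-p}\le1.\tag{7.5}$$

Let $\epsilon=k/n$ tend to a small positive constant. Below, $C_\epsilon$ depends on that constant and on $M$, but not on $\alpha$. From $k$ separate observations form a nearly minimax estimator, and project it on the closed convex set of densities lying between $M^{-1}$ and $M$. Call the result $q$. By (7.3), for large $n$,

$$\sup_{\mathcal F}E\|q-g\|^2\le2R_k\le C_\epsilon R_n.\tag{7.6}$$

Given any $\hat g$, let $\tilde g=g_\Pi$ be defined by (2.6), with the resampling distribution (2.5) replaced by $(1-\alpha)\delta_{X_i}+\alpha\,q\,d\mu$. In all, $\tilde g$ uses $n+2k$ observations. Take $\psi$ as in the proof of Theorem 1, so that $W$ is the resampling mean of $\psi$.

To change from $q$ to $g$ in the redrawn coordinates, multiply by the product of the ratios $(g/q)(\xi_i)$ over those coordinates. Put $r=1+\epsilon$ and $r'=1+1/\epsilon$. The Hölder Inequality gives

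$$T_\alpha(\psi^{1/r})\le W^{1/r}\Big[1-\alpha+\alpha\int(g/q)^{r'}q\,d\mu\Big]^{n/r'}\le W^{1/r}\exp\{C_\epsilon\alpha n\|q-g\|^2\}.$$

The second step follows from a Taylor expansion about $g/q=1$, since $g/q\le M^2$ and the linear term integrates to zero.

Given $q$, apply (7.5) to $\psi^{1/r}$, and Lemma 2 with $p/r$ in place of $p$. With

$$\beta'=ptk/r=\frac{\alpha\epsilon^2n}{2\kappa(1+\epsilon)},$$

the result is

$$E\big[e^{(1-\epsilon)\beta'\mathrm{ISE}(\tilde g)}\mid q\big]\cdot Ee^{-(1+\epsilon)\beta'\mathrm{ISE}(\hat g)}\le\exp\{C_\epsilon\alpha\beta'\|q-g\|^2\}.\tag{7.7}$$

Let $x<1$. Take logarithms in (7.7), use the Jensen Inequality, and average over $q$ using (7.6). As for (7.1), this gives

$$\log A_n(x)\le-\beta'\big[(1-\epsilon)R_{n+2k}-(1+\epsilon)xR_n-C_\epsilon\alpha R_n\big].$$

Choose first $\epsilon$ and then $\alpha$ small. By (4.2) the bracket is eventually at least $(1-x)R_n/2$. So $A_n(x)\le\exp(-c\,nR_n)$.

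Let $x>1$, and take $\hat g$ with $\sup_{\mathcal F}\mathrm{MISE}\le(1+\epsilon)R_n$. By (7.7), except with probability $\exp(-\epsilon\beta'R_n)\to0$,

$$(1-\epsilon)\,\mathrm{ISE}(\tilde g)\le(1+\epsilon)^2R_n+\epsilon R_n+C_\epsilon\alpha\|q-g\|^2.$$

By (7.6), the last term exceeds $\epsilon R_n$ with probability at most $C_\epsilon\alpha$. For small $\epsilon$, (4.2) therefore gives

$$\limsup\,[1-A_{n+2k}(x)]\le C_\epsilon\alpha.$$

Here $n+2k$ may run through all large integers, and $\alpha$ is arbitrary. This completes the proof. $\square$

## 8. Proof of Lemma 1

First let $n=1$. By homogeneity assume $\int\psi\,dP=1$. Put $L=\log(1/\alpha)$, so that $p=\epsilon'/[32(1+L)]$ and $pL\le1/32$.

Let $\bar\psi$ be $\psi$ truncated to $[\alpha,1/\alpha]$. By concavity, $\psi^p\le\bar\psi^p+p\alpha^{1-p}\psi$. Since $E\bar\psi^p\ge\alpha^p$ and $\alpha^{-2p}\le2$,

$$E\psi^p\le e^{2\alpha p}\,E\bar\psi^p.$$

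So it is enough to show that

$$E\bar\psi^p\cdot E(T\psi)^{-p}\le1.\tag{8.1}$$

Let $u,u'$ be independent copies of $\log\bar\psi(X_1)\in[-L,L]$, and let $\Delta=u-u'$. Since $\psi+\alpha\ge\bar\psi$,

$$T\psi\ge\tfrac12[\bar\psi(X_1)+\bar\psi(X_1')].$$

Now $\frac12(e^u+e^{u'})=e^{(u+u')/2}\cosh(\Delta/2)$ and $Ee^{-p(u+u')/2}\le Ee^{-pu}$. Hence

$$E(T\psi)^{-p}\le Ee^{-pu}-\epsilon'E\Big[e^{-p(u+u')/2}\big\{1-\cosh(\Delta/2)^{-p}\big\}\Big].\tag{8.2}$$

Integrating $\tanh y\ge y/(1+y)$, $y\ge0$, gives $\log\cosh y\ge y^2/[2(1+|y|)]$. Also $p\log\cosh(\Delta/2)\le pL\le1$. Therefore

$$1-\cosh(\Delta/2)^{-p}\ge\tfrac12\,p\log\cosh(\Delta/2)\ge\frac{p\Delta^2}{16(1+L)}.$$

Both $e^{pu}$ and $e^{-p(u+u')/2}$ are at least $e^{-1/32}$. By the symmetry of $\Delta$,

$$Ee^{pu}\,Ee^{-pu}=E\cosh(p\Delta)\le1+p^2E\Delta^2.$$

Multiplying (8.2) by $E\bar\psi^p=Ee^{pu}$ now gives

$$E\bar\psi^p\cdot E(T\psi)^{-p}\le1+p^2E\Delta^2-\frac{\epsilon'p}{32(1+L)}E\Delta^2=1,$$

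which is (8.1). In the notation $\|V\|_r=(EV^r)^{1/r}$, it has been shown that $\|T\psi\|_{-p}\ge e^{-2\alpha}\|\psi\|_p$.

For general $n$, write $T=T_1T'$, where $T_1$ acts on the first coordinate and $T'$ on the others. Let a superscript $(1)$ denote a norm taken over the first pair only. Then

$$\|T_1T'\psi\|^{(1)}_{-p}\ \ge\ e^{-2\alpha}\,\|T'\psi\|^{(1)}_p\ \ge\ e^{-2\alpha}\,T'\big(\|\psi\|^{(1)}_p\big).$$

The first inequality is the case $n=1$. The second is the reverse Minkowski Inequality, which applies because $0<p<1$ and $T'$ is integration against a positive measure. Take $\|\cdot\|_{-p}$ over the remaining pairs and use induction. This gives

$$\|T\psi\|_{-p}\ge e^{-2\alpha n}\|\psi\|_p,$$

which is the assertion of Lemma 1. $\square$
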